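# How many assets can a local minimizer hold? Sharp bounds for concave formulations of sparse portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the local minimizers of smooth concave formulations of the long-only sparsest portfolio problem. Suppose that the admissible variance exceeds the Markowitz minimum by $\delta>0$, and that removing $r$ factors leaves each asset with variance at most $\sigma^2$. For the logarithmic formulation with parameter $\epsilon=a\delta/\sigma^2$, $0<a<1/2$, we prove that every local minimizer holds at most $c(a)\sigma^2/\delta+(r+3)/(1-2a)$ assets. The function $c$ is explicit and, for fixed $r\ge3$, best possible as $\sigma^2/\delta\to\infty$. Its minimum is $27/8$, and it diverges as $a\to0$. In the same regime, the best leading constant among all separable concave $C^2$ formulations is $2$, against $1$ for the zero-norm problem. Moreover, for every covariance matrix and every $\delta>0$, a semidefinite program gives an $\epsilon$ for which all local minimizers hold at most $24K+14$ assets. Here $K$ is the size of the sparsest portfolio under the least favourable expected returns and target return.

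**Keywords:** zero-norm programming; concave programming; local minimizers; factor models; basin hopping method

## 1. Introduction

Consider $n$ assets with expected returns $\mu\in R^n$ and positive semidefinite covariance matrix $Q$. Let $e$ be the all-ones vector and let $g(x)=x^TQx$. Given a target return $\beta$, we put

$$P=\{x\in R^n:\ \mu^Tx=\beta,\ e^Tx=1,\ x\ge0\},\qquad V=\min_{x\in P}g(x),$$

and we always assume $P\neq\emptyset$. An investor who accepts the variance $\alpha=V+\delta$, with $\delta>0$, may look for the *sparsest portfolio*:

$$\min\ \|x\|_0\quad\text{s.t.}\quad x\in P,\ \ g(x)\le\alpha. \tag{1}$$

Di Lorenzo, Liuzzi, Rinaldi, Schoen and Sciandrone [5], building on [10,16,18], replace (1) by

$$\min\ f(x)=\sum_{i=1}^n\phi(x_i)\quad\text{s.t.}\quad x\in P,\ \ g(x)\le\alpha, \tag{2}$$

where $\phi$ is smooth and concave. Their main choice is $\phi(t)=\log(\epsilon+t)$. They prove that limit points of global minimizers of (2), as $\epsilon\to0$, solve (1). In their computations they fix $\epsilon=10^{-6}$ and move among locally optimal solutions by basin hopping.

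The theory thus concerns global minimizers, while the method can only aim at local ones. This suggests the following question: *how many assets can a local minimizer of (2) hold, and which $\phi$ makes this number smallest?*

Second-order conditions were used to bound the nonzero entries of local minimizers in [3]. The closest result on portfolios is due to Chen, Li, Tolman, Wang and Ye [2], who bound the support of second-order points of an $\ell_{1/2}$-regularized Markowitz model. Their bound comes with no control of the risk; indeed, every single-asset portfolio is a local minimizer of their long-only model. In regression, guarantees for local solutions rest on restricted eigenvalue conditions [8,20], or depend on the suboptimality of the solution at hand [7].

A different line of work starts from Maurey's lemma [14], which, in the absence of the return constraint, gives a feasible portfolio with $\lceil\max_iQ_{ii}/\delta\rceil$ assets. Such bounds are attained by particular algorithms [4,11,15]. Recently, Friedland [6] obtained sparse representations from the first and second variations at a global minimizer of a concavely penalized barrier. Our upper bounds also combine the two variations, but they hold at every local minimizer of (2), and we determine their best leading constants. We are not aware of earlier results of this kind.

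Suppose that $Q$ has $r$ factors and residual variances at most $\sigma^2$, and put $\kappa=\sigma^2/\delta$. Our contributions are the following.

- For the logarithmic formulation we find the exact leading term of the worst-case size of a local minimizer, as $\kappa\to\infty$ with $\epsilon\kappa\in(0,1/2)$ and $r\ge3$ fixed. It is smallest, and equal to $27\kappa/8$, at $\epsilon=4/(9\kappa)$. If $\epsilon(2\kappa-1)>1$, no bound independent of $n$ exists (Theorem 3.1).
- In the same limit, the best leading term over all concave $C^2$ functions $\phi$ is $2\kappa$, while for (1) it is $\kappa$. Thus local optimality costs exactly a factor of two (Theorem 4.1).
- For each fixed $Q$ and $\delta$, and a computable $\epsilon$, the worst local minimizer is within an absolute constant of the worst optimal value of (1). Both worst cases are taken over $(\mu,\beta)$ (Theorem 5.1).
- With larger constants, the guarantee is reached by an explicit basin hopping move that does not increase $f$ (Proposition 6.1).

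These results compare worst cases. They do not give an approximation ratio for a single instance: in our examples of large local minimizers, the sparsest portfolio has one asset.

Section 2 derives a necessary and a sufficient condition for local optimality. Section 3 applies them to the logarithm, and Section 4 to general penalties. Section 5 deals with a fixed covariance matrix, and Section 6 describes the basin hopping move. Some final comments are collected in Section 7.

## 2. Local minimizers of concave formulations

We call *penalty* any concave function $\phi\in C^2[0,1]$. For a portfolio $x$ we define

$$h(t)=\phi'(0)-\phi'(t),\qquad \Lambda(x)=\sum_ix_ih(x_i).$$

The function $h$ is nonnegative and nondecreasing. Throughout, $y\in P$ denotes a Markowitz portfolio, so that $g(y)=V$.

We say that $Q$ is of *type $(r,\sigma)$*, with real $r\ge0$ and $\sigma>0$, if $Q$ is the Gram matrix of vectors $v_1,\dots,v_n$ and there is a symmetric matrix $B$ such that

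$$0\preceq B\preceq I,\qquad \operatorname{tr}B\le r,\qquad v_i^T(I-B)v_i\le\sigma^2\quad\text{for all }i.$$

When $B$ is an orthogonal projection, this is a model with at most $r$ factors whose residuals have variance at most $\sigma^2$. The residuals may be correlated. Every $Q$ is of type $(0,\sigma)$ when $\sigma^2\ge\max_iQ_{ii}$. We always write $\kappa=\sigma^2/\delta$.

The first lemma rests on the fact that any excess of risk can be removed, at a controlled price, by buying a little of $y$.

**Lemma 2.1.** *Let $x$ be a local minimizer of (2). If $d$ is supported on $\operatorname{supp}x$ and $e^Td=\mu^Td=x^TQd=0$, then*

$$\sum_i|\phi''(x_i)|\,d_i^2\le\frac{2\Lambda(x)}{\delta}\,g(d).$$

*Proof.* Changing the sign of $d$ if necessary, assume $\nabla f(x)^Td\le0$. For small $t>0$ let

$$\theta=t^2g(d)/\delta,\qquad z=(1-\theta)(x+td)+\theta y\in P.$$

Since $g(x+td)=g(x)+t^2g(d)\le\alpha+\theta\delta$, convexity gives

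$$g(z)\le(1-\theta)(\alpha+\theta\delta)+\theta(\alpha-\delta)\le\alpha.$$

Hence $z$ is feasible. We have $z-x=td+\theta(y-x)+O(t^3)$. Also $\nabla f(x)^T(y-x)\le\Lambda(x)$, because $\phi'\le\phi'(0)$. Taylor's formula now yields

$$0\le f(z)-f(x)\le t^2\Big(\frac{\Lambda(x)g(d)}{\delta}-\frac12\sum_i|\phi''(x_i)|d_i^2\Big)+o(t^2),$$

and the claim follows. ∎

For a matrix $M\succeq0$ with eigenvalues $\lambda_l$ we shall use the identity

$$\sum_l\min\{1,\lambda_l\}=\min_{0\preceq B\preceq I}\big\{\operatorname{tr}B+\operatorname{tr}((I-B)M)\big\}. \tag{3}$$

To check it, work in an eigenbasis of $M$. The expression in braces is then $\sum_l(B_{ll}+(1-B_{ll})\lambda_l)$, with $0\le B_{ll}\le1$. The next lemma is a weighted form of a known eigenvalue comparison; see [6, Lemma 2.1].

**Lemma 2.2.** *Let $Q$ be of type $(r,\sigma)$, let $J$ be a set of assets, and let $p_i>0$ for $i\in J$. If $g(d)\ge\sum_{i\in J}d_i^2/p_i$ on a subspace of $R^J$ of codimension at most $m$, then*

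$$\sum_{i\in J}(1-\sigma^2p_i)\le r+m.$$

*Proof.* Let $A$ have columns $\sqrt{p_i}\,v_i$, $i\in J$. By assumption, $\|A\xi\|\ge\|\xi\|$ on a subspace of dimension at least $|J|-m$. Therefore $M=AA^T=\sum_{i\in J}p_iv_iv_i^T$ has at least $|J|-m$ eigenvalues not smaller than $1$. By (3), we get $|J|-m\le r+\sigma^2\sum_{i\in J}p_i$. ∎

**Proposition 2.3.** *Let $Q$ be of type $(r,\sigma)$ and let $x$ be a local minimizer of (2). Then*

$$\sum_{i:\ x_i>0,\ \phi''(x_i)<0}\Big(1-\frac{2\kappa\Lambda(x)}{|\phi''(x_i)|}\Big)_+\le r+3. \tag{4}$$

*Proof.* If the sum is nonempty, then $\Lambda(x)>0$. Let $J$ index its positive terms. By Lemma 2.1, we may apply Lemma 2.2 with $m=3$ and $p_i=2\Lambda(x)/(\delta|\phi''(x_i)|)$. ∎

Thus only a few weights can lie where $|\phi''|$ is much larger than $2\kappa\Lambda$. The next result is a converse, and it supplies our lower bounds.

**Proposition 2.4.** *Let $\sigma,\delta>0$, and let $w_1,\dots,w_k$, with $k\ge2$, be positive weights of sum one such that*

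$$|\phi''(w_i)|<2\kappa\Lambda(w),\qquad i=1,\dots,k-1. \tag{5}$$

*Then there is an instance with assets $0,1,\dots,k$, with $Q$ of type $(3,\sigma)$ and $\alpha=V+\delta$, in which $x=(0,w)$ is a strict local minimizer of (2) and the optimal value of (1) is $1$.*

*Proof.* Write $\Lambda=\Lambda(w)$, which is positive by (5). Put $\sigma_i=\sigma$ for $i<k$, and take $\sigma_k$ so large that

$$\rho:=\max_{1\le i\le k}\frac{|\phi''(w_i)|}{2\sigma_i^2}<\frac\Lambda\delta .$$

Choose $\Delta\in(0,\sqrt\delta)$ with $\rho(\delta+\Delta^2)<\Lambda$. Let $b=(\delta+\Delta^2)/(2\Delta)$, so that $b>\Delta$ and $b^2-(b-\Delta)^2=\delta$.

Take orthonormal vectors $u_0,\dots,u_k$, put $\bar u=\sum_{i\ge1}\sigma_iw_iu_i$, and let $Q$ be the Gram matrix of

$$v_0=(b-\Delta)u_0,\qquad v_i=bu_0+\sigma_iu_i-\bar u\quad(i\ge1).$$

Each $v_i$ is within distance $\sigma$ of $\operatorname{span}\{u_0,u_k,\bar u\}$, so $Q$ is of type $(3,\sigma)$. Finally, set $\mu_i=\phi'(w_i)$ for $i\ge1$, and $\mu_0=\beta=\sum_{i\ge1}w_i\phi'(w_i)$.

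For a portfolio $z$, put $d_i=z_i-(1-z_0)w_i$, $i\ge1$. Then

$$g(z)=(b-\Delta z_0)^2+\sum_{i\ge1}\sigma_i^2d_i^2,\qquad \mu^Tz-\beta=\sum_{i\ge1}\phi'(w_i)d_i.$$

Hence asset $0$ alone is a Markowitz portfolio, $V=(b-\Delta)^2$ and $\alpha=b^2$. The point $x$ is feasible, and every feasible $z$ satisfies

$$\sum_{i\ge1}\phi'(w_i)d_i=0,\qquad \sum_{i\ge1}\sigma_i^2d_i^2\le2b\Delta z_0=(\delta+\Delta^2)z_0.$$

In particular, $z\ne x$ implies $z_0>0$, and $z_i-w_i=d_i-z_0w_i=O(\sqrt{z_0})$. As $z\to x$ in the feasible set, we obtain

$$\begin{aligned}f(z)-f(x)&=\phi'(0)z_0+\sum_{i\ge1}\phi'(w_i)(d_i-z_0w_i)-\frac12\sum_{i\ge1}|\phi''(w_i)|d_i^2+o(z_0)\\&\ge\big(\Lambda-\rho(\delta+\Delta^2)\big)z_0+o(z_0).\end{aligned}$$

The coefficient of $z_0$ is positive, which proves the claim. ∎

## 3. The logarithmic formulation

Positive scaling and additive constants do not change the local minimizers, so we write the logarithmic penalty as

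$$\phi(t)=\epsilon\log(1+t/\epsilon). \tag{6}$$

Define

$$c(a)=\begin{cases}1+\sqrt{1+2/a}, & 0<a\le\sqrt2-1,\\[4pt] \dfrac{1-\sqrt{1-2a}}{a^2}, & \sqrt2-1\le a<1/2.\end{cases}$$

The first branch is decreasing. With $\omega=\sqrt{1-2a}$, the second equals $4/((1-\omega)(1+\omega)^2)$, which is smallest at $\omega=1/3$. Thus $\min c=c(4/9)=27/8$. We also note that $c(1/4)=4$.

**Theorem 3.1.** *Consider problem (2) with penalty (6), and let $a=\epsilon\kappa$.*

(i) *If $Q$ is of type $(r,\sigma)$ and $a<1/2$, then every local minimizer $x$ satisfies*

$$\|x\|_0\le c(a)\,\kappa+\frac{r+3}{1-2a}.$$

(ii) *Fix $a\in(0,1/2)$ and $0<c'<c(a)$. For all sufficiently large $\kappa$, some instance of type $(3,\sigma)$ has a strict local minimizer with more than $c'\kappa$ assets.*

(iii) *If $\epsilon(2\kappa-1)<1$, then on instances of type $(r,\sigma)$ the size of the local minimizers is bounded in terms of $r$, $\kappa$ and $\epsilon$ only. If $\epsilon(2\kappa-1)>1$, instances of type $(3,\sigma)$ have strict local minimizers with arbitrarily many assets.*

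*Proof.* For any portfolio $x$, put $\eta_i=x_i/(\epsilon+x_i)$. Then

$$|\phi''(x_i)|=\frac{(1-\eta_i)^2}{\epsilon},\qquad \Lambda(x)=\sum_ix_i\eta_i=1-\epsilon\sum_i\eta_i,\qquad 0<\Lambda(x)\le\frac1{1+\epsilon}. \tag{7}$$

Now let $x$ be a local minimizer. Write $\Lambda=\Lambda(x)$ and $q=\sqrt{2a\Lambda}$, and suppose that $q<1$. The terms of (4) are the positive parts of

$$D_i=1-\frac{q^2}{(1-\eta_i)^2}=1-q^2\Big(1+\frac{x_i}{\epsilon}\Big)^2 .$$

This expression is concave both in $\eta_i$ and in $x_i$. It equals $1-q^2$ at zero, and it vanishes at $\eta_i=1-q$, that is, at $x_i=\epsilon(1-q)/q$. Comparison with the two chords gives

$$\frac{(D_i)_+}{1-q^2}\ge1-\frac{\eta_i}{1-q},\qquad \frac{(D_i)_+}{1-q^2}\ge1-\frac{q\,x_i}{\epsilon(1-q)}.$$

These inequalities also hold beyond the root, where their right-hand sides are negative. Summing over the support, and using (4) and (7), we get

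$$\|x\|_0\le\frac{r+3}{1-q^2}+\frac{\min\{q,\,1-\Lambda\}}{\epsilon(1-q)}. \tag{8}$$

*Part (i).* Here $q^2<2a<1$. The last term of (8) equals $\kappa\min\{\gamma_1(q),\gamma_2(q)\}$, where

$$\gamma_1(q)=\frac{q}{a(1-q)},\qquad \gamma_2(q)=\frac{1-q^2/(2a)}{a(1-q)}.$$

It suffices to prove that

$$\max_{0<q<\sqrt{2a}}\ \min\{\gamma_1(q),\gamma_2(q)\}=c(a). \tag{9}$$

The function $\gamma_1$ is increasing. It is the smaller of the two precisely up to $q_0=\sqrt{a^2+2a}-a$, the positive root of $q^2=2a(1-q)$. The derivative of $\gamma_2$ has the sign of $q^2-2q+2a$, so $\gamma_2$ increases up to $q_1=1-\sqrt{1-2a}$ and then decreases. Both $q_0$ and $q_1$ lie in $(0,\sqrt{2a})$, and the maximum in (9) is attained at the larger of them. Moreover,

$$q_0\le q_1\iff q_0^2-2q_0+2a\ge0\iff q_0\le\frac{2a}{1+a}\iff a^2+2a-1\ge0 .$$

The values $\gamma_1(q_0)=2/q_0$ and $\gamma_2(q_1)=q_1/a^2$ are the two branches of $c(a)$. This proves (9).

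*Part (ii).* Let $q$ attain the maximum in (9). Let $w$ consist of $s=\lceil c'\kappa\rceil$ weights equal to $t=\epsilon(1-q)/q$, followed by the weight $1-st$. As $\kappa\to\infty$, we have $\epsilon\to0$ and $\epsilon s\to ac'$. Hence $st\to c'/\gamma_1(q)<1$, so the last weight is eventually positive. By (7),

$$\Lambda(w)\ge1-\epsilon s(1-q)-\epsilon\ \longrightarrow\ 1-ac'(1-q)>\frac{q^2}{2a},$$

where the last inequality follows from $c'<\gamma_2(q)$. For large $\kappa$ this gives $|\phi''(t)|=q^2/\epsilon<2\kappa\Lambda(w)$, and Proposition 2.4 applies.

*Part (iii).* If $\epsilon(2\kappa-1)<1$, then $q^2\le2a/(1+\epsilon)<1$, and (8) gives the required bound. If $\epsilon(2\kappa-1)>1$, fix any $s\ge1$, and let $w$ consist of $s$ weights $t$ and one weight $1-st$. As $t\to0$, we have $|\phi''(t)|\to1/\epsilon$ and $2\kappa\Lambda(w)\to2\kappa/(1+\epsilon)>1/\epsilon$. Thus (5) holds for small $t$. ∎

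Letting $\epsilon\to0$ makes the global minimizers right, but it makes the worst local minimizers denser. Indeed, $s$ equal weights satisfy (5) whenever $\epsilon s(s-2\kappa)<2\kappa$. For example, take $\kappa=10$ and $r=3$. With $\epsilon=10^{-6}$, a strict local minimizer may hold $4482$ assets. With $\epsilon=1/40$, none holds more than $52$. This agrees with the empirical advice in [1] to keep $\epsilon$ somewhat below the size of the nonzero entries.

The chord argument also covers the exponential penalty $\phi(t)=\epsilon(1-\exp(-t/\epsilon))$ of [5,10]. In this case $\Lambda\le1$, so the terms of (4) are at least $(1-2a\exp(x_i/\epsilon))_+$. For $a=\epsilon\kappa<1/2$, every local minimizer therefore satisfies

$$\|x\|_0\le\frac{\kappa}{a\log(1/(2a))}+\frac{r+3}{1-2a}.$$

We do not claim that this last bound is sharp.

## 4. The best concave formulation

We now let the penalty vary, allowing it to depend on $r$, $\sigma$ and $\delta$. The optimal leading constant is attained by a smoothed version of Zhang's minimax concave penalty [19]. Part (iii) below is a version of Maurey's bound with a return constraint, included as a benchmark.

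**Theorem 4.1.** *Let $r\ge0$ and $\sigma,\delta>0$.*

(i) *There is a penalty for which, on all instances of type $(r,\sigma)$, every local minimizer of (2) holds at most $(\sqrt{2\kappa}+\sqrt{r+3})^2$ assets.*

(ii) *For every penalty and every integer $k$ with $2\le k<2\kappa$, some instance of type $(3,\sigma)$ has a local minimizer of (2) with at least $k$ assets, while the optimal value of (1) is $1$.*

(iii) *On all instances of type $(r,\sigma)$, the optimal value of (1) is at most $(\sqrt\kappa+\sqrt{r+2})^2$. On some of them it is at least $\kappa$.*

*Proof.* *Part (i).* Let

$$1/\epsilon=2\kappa+\sqrt{2\kappa(r+3)},\qquad \epsilon'=\frac1{\lfloor1/\epsilon\rfloor+1}<\epsilon .$$

Put $\phi(t)=t-t^2/(2\epsilon)$ on $[0,\epsilon']$. Since $\phi'(\epsilon')>0$, this extends to a nondecreasing penalty, for which $\Lambda\le\phi'(0)=1$. By (4), at most $(r+3)/(1-2\kappa\epsilon)$ weights of a local minimizer lie in $(0,\epsilon']$. At most $\lfloor1/\epsilon\rfloor$ weights exceed $\epsilon'$. Finally,

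$$\frac1\epsilon+\frac{r+3}{1-2\kappa\epsilon}=(\sqrt{2\kappa}+\sqrt{r+3})^2 .$$

*Part (ii).* We distinguish two cases.

Case I: $h(1/k)=0$. Then $\phi$ is affine on $[0,1/k]$. Take $n=k+1$, $Q=0$, $\mu=0$ and $\beta=0$. The objective is constant on $P$ near the uniform portfolio, which is therefore a local minimizer.

Case II: $h(1/k)>0$. Put

$$\rho=\min_{[0,1/k]}h',\qquad \Lambda_0=\frac{\max\{\rho,\,h(1/k)\}}{k}.$$

Since $k<2\kappa$ and $\Lambda_0>0$, we have $\rho<2\kappa\Lambda_0$. By continuity, there is $t\in(0,1/k)$ with $h'(t)<2\kappa\Lambda_0$. Let $t'$ be the first point of $[1/k,1]$ at which $h'\le\rho$, and let $t'=1$ if there is none. Then $h'\ge\rho$ on $[0,t']$, so that $h(\tau)\ge\rho\tau$ on this interval.

Let $w$ be a vertex of the nonempty polytope $\{w\in[t,t']^k:\ e^Tw=1\}$. All coordinates of $w$, with at most one exception, equal $t$ or $t'$. If $t'=1$, none equals $t'$. Hence, after reordering,

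$$|\phi''(w_i)|=h'(w_i)<2\kappa\Lambda_0\qquad\text{for }i<k.$$

On the other hand, $\Lambda(w)\ge\rho\sum_iw_i^2\ge\rho/k$. Also $\Lambda(w)\ge h(1/k)/k$, since some weight is at least $1/k$. Thus $\Lambda(w)\ge\Lambda_0$, and Proposition 2.4 applies.

*Part (iii).* Let $1/\epsilon=\kappa+\sqrt{\kappa(r+2)}$, and let $z$ minimize over $P$ the function

$$\Psi(z)=g(z)+\delta\sum_iz_i(1-z_i/\epsilon)_+ .$$

Then $g(z)\le\Psi(z)\le\Psi(y)\le V+\delta$, so $z$ is feasible for (1). Let $J=\{i:0<z_i<\epsilon\}$. Minimality gives $g(d)\ge(\delta/\epsilon)\|d\|^2$ for all $d\in R^J$ with $e^Td=\mu^Td=0$. By Lemma 2.2, $|J|\le(r+2)/(1-\kappa\epsilon)$. Adding the at most $1/\epsilon$ remaining assets gives the upper bound.

For the lower bound, take $Q=\sigma^2I$, $\mu=0$ and $\beta=0$. A feasible portfolio with $k$ assets satisfies $1/k\le1/n+1/\kappa$. Since $k$ is an integer, this forces $k\ge\kappa$ when $n$ is large. ∎

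For fixed $r\ge3$ and $\kappa\to\infty$, the worst-case numbers of assets can be summarized as follows.

| Solution | Leading term |
|---|---|
| Global minimizer of the zero-norm | $\kappa$ |
| Local minimizer, best penalty | $2\kappa$ |
| Local minimizer, logarithm with $\epsilon=4/(9\kappa)$ | $27\kappa/8$ |
| Local minimizer, logarithm with $\epsilon=a/\kappa$, $a<1/2$ fixed | $c(a)\kappa$ |

## 5. Comparison with the zero-norm problem for a fixed covariance matrix

So far, the worst case has been taken over a class of covariance matrices. We now fix $Q$ and $\delta$, and let only $\mu$ and $\beta$ vary. This is natural, since expected returns are the data known least accurately. Over all $(\mu,\beta)$ with $P\ne\emptyset$, always with $\alpha=V+\delta$, we define:

- $K(Q,\delta)$, the largest optimal value of (1);
- $L_\epsilon(Q,\delta)$, the largest number of assets in a local minimizer of (2) with penalty (6).

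Let $v_i$ be the columns of $Q^{1/2}$, and consider the semidefinite program

$$N=\min_{B,\tau}\Big\{\operatorname{tr}B+\frac{2\tau}{\delta}:\ 0\preceq B\preceq I,\ \ v_i^T(I-B)v_i\le\tau\ \text{ for all }i\Big\}. \tag{10}$$

**Theorem 5.1.** *Let $Q$ be any covariance matrix and let $\delta>0$. Let $(B,\tau)$ solve (10), and put $\epsilon=\delta/(4\tau+\delta)$. Then*

$$K(Q,\delta)\le L_\epsilon(Q,\delta)\le24\,K(Q,\delta)+14.$$

*Moreover, $(N-4)/12<K(Q,\delta)\le3N/2+3$.*

The proof combines convex duality with restricted invertibility, a strategy used for hereditary discrepancy by Nikolov and Talwar [12]. We need the following weighted form [12, Theorem 5] of a theorem of Spielman and Srivastava [17], specialized to their parameter value $1/2$.

*Let $A$ be a real matrix, let $D$ be a nonnegative diagonal matrix of trace one with $AD^{1/2}\ne0$, and let $k$ be a positive integer with*

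$$k\le\frac{\|AD^{1/2}\|_F^2}{4\|AD^{1/2}\|_2^2}.$$

*Then there is a set $T$ of $k$ columns such that $\|A\xi\|^2\ge\frac14\|AD^{1/2}\|_F^2\,\|\xi\|^2$ for all $\xi$ supported on $T$.*

*Proof of Theorem 5.1.* Write $K=K(Q,\delta)$. We have $K\le L_\epsilon$, because (2) always has a global minimizer and this is feasible for (1).

The matrix $Q$ is of type $(\operatorname{tr}B,\sigma)$ whenever $\sigma^2>\tau$. Letting $\sigma^2\downarrow\tau$ in Theorem 4.1(iii), we get

$$K\le\Big(\sqrt{\tau/\delta}+\sqrt{\operatorname{tr}B+2}\Big)^2\le\frac{3\tau}{\delta}+\frac32(\operatorname{tr}B+2)=\frac32N+3.$$

With $\sigma^2=\tau+\delta/4$ we have $\epsilon\kappa=1/4$, and Theorem 3.1(i) gives

$$L_\epsilon\le\frac{4\tau+\delta}{\delta}+2(\operatorname{tr}B+3)=2N+7.$$

Since $L_\epsilon$ is an integer, it remains to prove that $N<12K+4$. Assume by contradiction that $N\ge4k$, where $k=3K+1$.

*Step 1: a well-conditioned set of assets.* For a probability vector $p$, let $M_p=(2/\delta)\sum_ip_iv_iv_i^T$. By the minimax theorem and (3),

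$$N=\min_{0\preceq B\preceq I}\ \max_p\ \big\{\operatorname{tr}B+\operatorname{tr}((I-B)M_p)\big\}=\max_p\ \sum_l\min\{1,\lambda_l(M_p)\}.$$

Fix a maximizing $p$. Let $C$ be the symmetric contraction that has the eigenvectors of $M_p$ and the eigenvalues $\max\{1,\lambda_l\}^{-1/2}$. Let $A$ have columns $\sqrt{2/\delta}\,Cv_i$, and let $D=\operatorname{diag}(p)$.

The matrix $ADA^T=CM_pC$ has eigenvalues $\min\{1,\lambda_l\}$. Hence $\|AD^{1/2}\|_F^2=N$ and $\|AD^{1/2}\|_2\le1$. The result quoted above provides a set $T$ of $k$ assets such that

$$g(\xi)\ge\frac\delta2\|A\xi\|^2\ge\frac{\delta k}{2}\|\xi\|^2\qquad\text{for all }\xi\text{ supported on }T. \tag{11}$$

*Step 2: expected returns that single out $T$.* Let $\bar x$ be the uniform portfolio on $T$. For $\ell>0$ define

$$\beta=g(\bar x),\qquad \mu_i=(Q\bar x)_i\ \ (i\in T),\qquad \mu_i=(Q\bar x)_i-\ell\ \ (i\notin T).$$

Then $\bar x\in P$. Every $z\in P$ satisfies $\bar x^TQ(z-\bar x)=\ell\sum_{i\notin T}z_i$, and so

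$$g(z)=g(\bar x)+2\ell\sum_{i\notin T}z_i+g(z-\bar x).$$

Thus $V=g(\bar x)$. By the definition of $K$, for each $\ell$ there is a portfolio $z^\ell$ with at most $K$ assets such that

$$2\ell\sum_{i\notin T}z_i^\ell+g(z^\ell-\bar x)\le\delta.$$

Let $z$ be a limit point of $z^\ell$ as $\ell\to\infty$. It is a portfolio supported on $T$, it has at most $K$ assets, and $g(z-\bar x)\le\delta$. However,

$$\|z-\bar x\|^2=\|z\|^2-\frac1k\ge\frac1K-\frac1k .$$

By (11), we get $g(z-\bar x)\ge(\delta/2)(k/K-1)>\delta$, a contradiction. ∎

The parameter in Theorem 5.1 depends on neither $\mu$ nor $\beta$. For a given excess variance $\delta$, one value therefore serves along the whole efficient frontier.

## 6. A perturbation for the basin hopping method

The Frank–Wolfe method used in [5] is only guaranteed to approach stationary points, and these may be dense. For instance, when $Q=\sigma^2I$ and $\mu=\beta e$, the uniform portfolio is stationary for every penalty. We now describe a move that reaches a sparse portfolio from any feasible point.

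Let $Q$ be of type $(r,\sigma)$, and use penalty (6) with $\epsilon=1/(32\kappa)$. Put $s_0=32\kappa+2(r+3)$. The following procedure, defined for $x\in P$, is in the style of the walks of discrepancy theory [9,13].

**Reduction procedure $\mathcal R(x)$**

1. Let $J=\{i:0<x_i<\epsilon\}$. If $|J|\le2(r+3)$, return $x$.
2. Compute a unit vector $d\in R^J$ minimizing $g(d)$ subject to $e^Td=\mu^Td=x^TQd=0$. Choose its sign so that $\nabla f(x)^Td\le0$.
3. Replace $x$ by $x+td$, with the largest $t$ that keeps the coordinates in $J$ within $[0,\epsilon]$. Go to Step 1.

For a feasible $x$, we define the perturbation

$$\mathcal H(x)=(1-\theta)\mathcal R(x)+\theta\,\mathcal R(y),\qquad \theta=f(x)-f(\mathcal R(x)).$$

**Proposition 6.1.** *For every feasible $x$, the point $\mathcal H(x)$ is feasible, holds at most $2s_0$ assets, and satisfies $f(\mathcal H(x))\le f(x)$. The last inequality is strict if $\|x\|_0>s_0$. Given $y$, computing $\mathcal H(x)$ in exact arithmetic requires at most $2n$ symmetric eigenvalue problems.*

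*Proof.* Each iteration of $\mathcal R$ stays in $P$, removes at least one index from $J$ and adds none. So there are at most $n$ iterations, and the output holds at most $2(r+3)+1/\epsilon=s_0$ assets.

In Step 2 we have $g(d)<2\sigma^2$. Otherwise Lemma 2.2, with $p_i=1/(2\sigma^2)$ and $m=3$, would give $|J|\le2(r+3)$. Step 3 therefore increases $g$ by at most $2\sigma^2t^2$. Since $|\phi''|\ge1/(4\epsilon)$ on $[0,\epsilon]$, it decreases $f$ by at least $t^2/(8\epsilon)=4\kappa t^2>0$. Summing over the iterations, we obtain

$$g(\mathcal R(x))-g(x)\le\frac\delta2\big(f(x)-f(\mathcal R(x))\big).$$

Now $0\le f\le1$ on $P$, because $0\le\phi(t)\le t$. Hence

$$\theta\in[0,1],\qquad g(\mathcal R(x))\le\alpha+\theta\delta/2,\qquad g(\mathcal R(y))\le V+\delta/2=\alpha-\delta/2.$$

By convexity, $g(\mathcal H(x))\le\alpha$. The support of $\mathcal H(x)$ lies in the union of two sets of size at most $s_0$.

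Finally, $\phi$ is increasing and subadditive, and $\phi(t)<t$ for $t>0$. It follows that $f(\mathcal H(x))\le f(\mathcal R(x))+\theta=f(x)$, with strict inequality when $\theta>0$. If $\|x\|_0>s_0$, at least one iteration is performed, so $\theta>0$. ∎

Take $r=\operatorname{tr}B$ and $\sigma^2=\tau+\delta/4$ from (10). Then $s_0\le16N+14<192K(Q,\delta)+78$.

The reduced-dimension Frank–Wolfe method of [5], started at $\mathcal H(x)$ with the zero coordinates frozen, neither increases $f$ nor adds assets. Consequently, a monotonic basin hopping run that tries this move before stopping cannot stop at a portfolio with more than $s_0$ assets.

## 7. Concluding remarks

We have shown that concave formulations of the sparsest portfolio problem admit guarantees for all of their local minimizers, provided that the parameter is matched to the excess variance and to the factor structure. For the logarithm, the right scale is $\epsilon\approx\delta/\sigma^2$, and worst-case sparsity deteriorates on both sides of it. With the best penalty, a fixed number $r\ge3$ of factors and $\sigma^2/\delta\to\infty$, accepting a local minimizer costs a factor of exactly two in the worst case.

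The leading constants in Theorems 3.1 and 4.1 are optimal, whereas those in Sections 5 and 6 have not been optimized. We report no computational experiments, and on market data a small $\epsilon$ may behave much better than its worst case. Two natural problems remain: finding the best constant in Theorem 5.1, and extending the analysis to portfolios with short positions.
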